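# The Adaptivity Gap of Stochastic Top-$k$ Sum under General Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained, when optimizing the expected sum of the $k$ largest values in a feasible set of independent random variables, by seeing each value before choosing the next element. The feasible family is arbitrary. For maximization, the best previous bound on this adaptivity gap was $2$ for every $k$. We show that the worst-case gap lies between $1+c_k$ and $1+c_k+1/(2k)$, where $c_k=\binom{2k}{k}4^{-k}$. It is therefore $1+1/\sqrt{\pi k}+O(1/k)$, and one knapsack constraint already gives the lower bound. For the expected maximum ($k=1$) we place the gap between $1.5004$ and $17/11<1.546$. For minimization, the gap equals $1/(1-\gamma_k)$ for every $k$, where $\gamma_k$ is the value of a coin-flipping game that involves neither a family nor item values. This gives exactly $4/3$ for $k=1$, attained on three items, and $1+(1+o(1))/\sqrt{2\pi k}$ for large $k$. In both directions, a fixed set is within a factor $1+\varepsilon$ of the best adaptive policy on every family once $k\ge\varepsilon^{-2}$, and this threshold has the right order.

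## 1 Introduction

A recruiter with $k$ positions may interview only a feasible set of candidates, and hires the $k$ best of those interviewed. She can fix the list in advance, or decide whom to call next after each interview. A traveller who is charged for the $k$ worst delays on a route has a similar choice: fix the route, or extend it edge by edge as the delays are revealed. In both cases there are independent values $X_1,\dots,X_n$, a family $\mathcal F\subseteq 2^{[n]}$, and an objective $\mathrm{Top}_k(S)$, the sum of the $k$ largest values in $S$. The *adaptivity gap* is the worst-case factor by which the best adaptive policy beats the best fixed set.

Liu [1] studied the non-adaptive problem for general $\mathcal F$ and every $k$, in both directions. That paper gives approximation schemes on packing, covering and exact-sum families. To compare with adaptive policies, it invokes constant adaptivity gaps for submodular maximization, and it notes that the schemes do not carry over. This leaves a quantitative question: **on an arbitrary family, how does the gap depend on $k$, and is it the same for maximization and minimization?**

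Existing results do not answer it. The gap for monotone submodular maximization on arbitrary families is $2$ [6], a bound that does not improve with $k$. Under a cardinality constraint, the gap for $\mathrm{Top}_k$ is at most $1+1/\sqrt{2\pi k}+O(1/k)$ [7]. That proof rounds a linear program, and it does not extend to general families: an average of feasible sets can be far better than any one of them. We know of no earlier analysis of the minimization gap for this objective.

We show that the gap tends to $1$ on every family and determine the leading term in both directions. The two leading terms differ by a factor $\sqrt2$.

**Contributions.**

1. The maximization gap is $1+1/\sqrt{\pi k}+O(1/k)$ (Theorem 4.3). A single knapsack attains this, so knapsacks have an asymptotically larger gap than cardinality constraints.
2. For $k=1$ the maximization gap lies in $[1.5004,\,17/11]$ (Theorem 4.4). The upper bound holds for every family and is below the constant $e/(e-1)$ known for matroids.
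3. The minimization gap is exactly $1/(1-\gamma_k)$ (Theorem 4.5). It equals $4/3$ for $k=1$ and $1+1/\sqrt{2\pi k}+O(\sqrt{\log k}/k)$ in general.
4. For $k\ge\varepsilon^{-2}$, the schemes of [1] are within $1\pm O(\varepsilon)$ of the adaptive optimum (Corollary 4.6).

We do not determine the maximization gap exactly for any fixed $k$, and we have no closed form for $\gamma_k$ when $k\ge2$. All proofs are deferred to the appendices.

## 2 Related work

**Submodular probing.** Adaptivity gaps were introduced for stochastic knapsack by Dean, Goemans and Vondrák [2]. For monotone submodular maximization, Asadpour and Nazerzadeh [3] proved the bound $e/(e-1)$ on matroids. For arbitrary prefix-closed constraints, Gupta, Nagarajan and Singla [5] proved $3$, and Bradac, Singla and Zuzic [6] proved the tight bound $2$.

We use two ideas from this line. The first, from [4, 5], is to compare a policy with a fresh sample of the items on its own random path. The second is the lower-bound pattern of [6]: probe until a success, then offer a continuation that makes all paths equally good in advance. The example in [6] is a sum of many maxima and does not apply to a single $\mathrm{Top}_k$. Gaps for more general objectives are studied in [10, 11].

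**Cardinality constraints.** Write $\kappa_k=k^ke^{-k}/k!$. Epstein and Ma [7] bound the gap for $\mathrm{Top}_k$ under a probe budget by $1/(1-\kappa_k)$, using Yan's correlation gap [8]. They combine this with the constant-$k$ scheme of Fu, Li and Xu [9] to obtain an adaptive PTAS. Corollary 4.6 uses our bounds in the same way for large $k$. Square-root additive gaps also appear in a different model, batched inspection of binary labels [16].

**Minimization.** Ibrahimpur and Swamy [14] and Liu [1] minimize expected $\mathrm{Top}_k$ norms non-adaptively. In the probing problems of [12, 13], extra probes are helpful and a budget limits them. Here every probe can only raise the cost, and the family forces the policy to keep probing.

**Table 1.** Adaptivity gaps. The first two rows concern all monotone submodular objectives.

| Paper | Objective | Family | Gap |
|---|---|---|---|
| [3] | max, submodular | matroid | $e/(e-1)$ |
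| [6] | max, submodular | arbitrary | $2$ |
| [7] | max $\mathbb E[\mathrm{Top}_k]$ | cardinality | $\le 1+1/\sqrt{2\pi k}+O(1/k)$ |
| this paper | max $\mathbb E[\mathrm{Top}_k]$ | arbitrary | $1+1/\sqrt{\pi k}+O(1/k)$ |
| this paper | max $\mathbb E[\max]$ | arbitrary | in $[1.5004,\,17/11]$ |
| this paper | min $\mathbb E[\mathrm{Top}_k]$ | arbitrary | $1+(1+o(1))/\sqrt{2\pi k}$ |
| this paper | min $\mathbb E[\max]$ | arbitrary | $4/3$ |

## 3 Technical overview

**Replay, then stop.** Scale the values so that the non-adaptive optimum is $k$. Run a policy, then *replay* its set with fresh values. Comparing the two expectations alone loses a factor $2$. We also use that the replay value is bounded on every single path. This lets us stop the policy as soon as $k$ observed values exceed $1$. A maximizer gains nothing over its replay after that time, and a minimizer has already paid $k$.

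**A race at each level.** By layer cake, each level $u<1$ compares two counts: the real and the replayed values above $u$. For maximization the worst case is a fair race to $k$ successes. The expected lead of the real count is at most $kc_k\approx\sqrt{k/\pi}$. All levels above $1$ together contribute at most $1/2$.

**A coin game for minimization.** For a minimizer, the levels above $1$ contribute no advantage. Each level below $1$ is a game with biased coins. Conversely, every strategy in that game yields an instance, so the reduction is exact.

**Why the constants differ.** Heuristically, a maximizer that stops at $k$ successes is credited with the shortfall of its replay. That shortfall reflects the fluctuations of both counts, with total variance $2k$. A minimizer can exploit only the count it sees, with variance $k$.

**A potential for $k=1$.** At $k=1$ the additive term $1/2$ is too large to be useful. We instead track how likely the policy still is to reach each level with its remaining budget. Probing high values lowers these probabilities at the lower levels, and that loss pays for all levels above $11/10$.

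## 4 Model and main theorems

The variables $X_1,\dots,X_n$ are independent, nonnegative and finitely supported, and $\mathcal F\subseteq2^{[n]}$ is nonempty. Sets with fewer than $k$ elements are padded with zeros. Write $f(S)=\mathbb E[\mathrm{Top}_k(S)]$ for a fixed set $S$.

**Definition 4.1 (Policies and gaps).** A policy probes distinct items one at a time and sees each value before its next decision. When it halts, the probed set $P$ must lie in $\mathcal F$. Its value is $\mathbb E[\mathrm{Top}_k(P)]$.

Let $\mathrm{AD}_{\max}$ and $\mathrm{AD}_{\min}$ be the largest and smallest values of a policy. Let $\mathrm{OPT}_{\max}$ and $\mathrm{OPT}_{\min}$ be the largest and smallest values of $f$ on $\mathcal F$. The gaps are
$$\Gamma_k^{\max}=\sup\frac{\mathrm{AD}_{\max}}{\mathrm{OPT}_{\max}},\qquad \Gamma_k^{\min}=\sup\frac{\mathrm{OPT}_{\min}}{\mathrm{AD}_{\min}},$$
where the suprema range over all laws and families with a positive non-adaptive optimum.

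**Definition 4.2 (Coin game).** A coin strategy is a finite binary decision tree in which each internal node flips a coin of a specified bias. At the leaf reached, let $N$ be the number of heads. Let $g=\mathbb E[\min(k,N')]$, where $N'$ counts heads when the coins on the path to that leaf are flipped afresh. Define
$$\gamma_k=\frac1k\sup\ \mathbb E[(g-N)_+],$$
with the supremum over all coin strategies.

Recall that $c_k=\binom{2k}k4^{-k}$ and $\kappa_k=k^ke^{-k}/k!$. Stirling's formula gives $c_k\le1/\sqrt{\pi k}$ and $\kappa_k\le1/\sqrt{2\pi k}$, each with error $O(k^{-3/2})$.

**Theorem 4.3 (Maximization).** For every $k\ge1$,
$$1+c_k\ \le\ \Gamma_k^{\max}\ \le\ 1+c_k+\frac1{2k}.$$
The lower bound holds already for one-dimensional knapsack families.

**Theorem 4.4 (Expected maximum).** $1.5004\le\Gamma_1^{\max}\le17/11$.

In particular, the lower bound $1+c_1=3/2$ of Theorem 4.3 is not the exact value.

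**Theorem 4.5 (Minimization).** For every $k\ge1$,
$$\Gamma_k^{\min}=\frac1{1-\gamma_k}\le\frac1{1-\kappa_k}.$$
Moreover $\Gamma_1^{\min}=4/3$, and $\Gamma_k^{\min}=1+1/\sqrt{2\pi k}+O(\sqrt{\log k}/k)$ as $k\to\infty$. These last two statements remain true when $\mathcal F$ is restricted to one-dimensional covering knapsacks.

**Corollary 4.6 (Large $k$).** If $\varepsilon\in(0,1/2)$ and $k\ge\varepsilon^{-2}$, both gaps are at most $1+\varepsilon$. Hence a $(1\pm\varepsilon)$-approximate non-adaptive set is a $(1\pm O(\varepsilon))$-approximation of the adaptive optimum, on any family.

The upper-bound proofs use only the value of $f$ on the sets at which the policy can halt. They therefore also cover constraints on the order of probes.

## 5 Preliminaries

Let $B(a,p)$ denote a variable equal to $a$ with probability $p$ and to $0$ otherwise. For a fixed set $S$ and a level $u\ge0$, put
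$$N_u(S)=\#\{i\in S:X_i>u\},\qquad \mu_u(S)=\mathbb E[N_u(S)],\qquad g_u(S)=\mathbb E[\min(k,N_u(S))].$$
For a random set $Q$, the symbols $f(Q)$, $\mu_u(Q)$ and $g_u(Q)$ denote these set functions evaluated at $Q$. Equivalently, they are conditional expectations for an independent replay. The layer-cake formula reads
$$\mathrm{Top}_k(S)=\int_0^\infty\min(k,N_u(S))\,du,\qquad f(S)=\int_0^\infty g_u(S)\,du. \tag{1}$$

A *probing process* is a policy with no feasibility requirement. If $Q$ is the set it probes, the event $i\in Q$ is independent of $X_i$. This gives Wald's identity: for every function $h$,
$$\mathbb E\sum_{i\in Q}h(X_i)=\mathbb E\sum_{i\in Q}\mathbb E[h(X_i)]. \tag{2}$$

**Lemma 5.1 (Bernoulli sums).** Let $N$ be a sum of independent Bernoulli variables with mean $\mu>0$, and let $g=\mathbb E[\min(k,N)]$.

1. The ratio $\mu/g$ is nondecreasing in each success probability, and $\mu/g\le1+\mu/k$.
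2. $(\mu-g)(k-g)\le\mu/4$.

The bound $\mu/g\le1+\mu/k$ appears in [1], and part 2 is a form of Scarf's inequality [15].

A *lottery of mean $m$* is $B(H,m/H)$, where $H$ is a large parameter.

**Lemma 5.2 (Lotteries).** Adding a lottery of mean $m$ to a set whose values are at most $c\le H$ raises the expected $\mathrm{Top}_k$ by an amount in $[m(1-c/H),\,m]$.

The *truncation* of a policy halts when the policy does, or as soon as $k$ observed values exceed $1$, whichever comes first. Its probed set $Q\subseteq P$ satisfies $N_1(Q)\le k$. Appendix A proves the two lemmas.

## 6 Maximization by a race at each level

Scale so that $\mathrm{OPT}_{\max}=k$. By monotonicity, every set reached during a policy has $f\le k$.

**Lemma 6.1 (Stopping).** If $P$ is the set probed by a policy and $Q$ is its truncation, then
$$\mathbb E[\mathrm{Top}_k(P)-f(P)]\le\mathbb E[\mathrm{Top}_k(Q)-f(Q)].$$

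**Lemma 6.2 (Race).** For every probing process with probed set $Q$ and every level $u$,
$$\mathbb E[\min(k,N_u(Q))-g_u(Q)]\le kc_k.$$

**Lemma 6.3 (High levels).** If $f(S)\le k$, then
$$\int_1^\infty(\mu_u(S)-g_u(S))\,du\le\frac14\Big(1+\frac{\mu_1(S)}k\Big).$$

The matching instance has $n$ coins $B(1,p)$ of weight $1$, and the capacity is $2n+1$. For each $j=0,\dots,n$ there is also a lottery $L_j$ of weight $2n+1-j$ and mean $k-\mathbb E[\min(k,\mathrm{Bin}(j,p))]$.

**Proposition 6.4 (Knapsack witness).** On these instances $\mathrm{OPT}_{\max}\le k$, while $\mathrm{AD}_{\max}$ can be made larger than any number below $k(1+c_k)$.

Appendix B proves these statements and Theorem 4.3.

## 7 A potential for the expected maximum

Let $k=1$, and scale so that $\mathrm{OPT}_{\max}<1$. We record the largest value $x$ seen so far and the distribution function $G$ of the replayed maximum.

**Definition 7.1 (Potential).** A *state* is a pair $(G,x)$. Here $x\ge0$, and $G:[0,\infty)\to(0,1]$ is a nondecreasing step function, eventually equal to $1$, such that
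$$R:=1-\int_0^\infty(1-G)>0.$$
Put $\theta=11/10$ and
$$D(u)=\int_0^uG,\qquad \rho(u)=\min\Big\{1,\frac R{D(u)}\Big\},\qquad b=\rho(1-G)+\tfrac12G\rho^2.$$
The potential is
$$U(G,x)=x+R+\int_{\min(x,\theta)}^\theta b(u)\,du.$$

Informally, $R$ is the unused budget, $\rho(u)$ limits the chance of still reaching level $u$, and $b(u)$ limits the advantage over the replay that remains at that level.

**Lemma 7.2 (One probe).** Let $(G,x)$ be a state, $t>0$ and $p\in[0,1)$. Let $G^+$ equal $(1-p)G$ on $[0,t)$ and $G$ elsewhere. If $(G^+,x)$ is a state, then
$$(1-p)\,U(G^+,x)+p\,U(G^+,\max(x,t))\le U(G,x).$$

The initial potential is $17/11$, which gives the upper bound. The lower bound comes from a policy that aims slightly above the non-adaptive optimum and retreats to a lower value after a long run of failures.

**Proposition 7.3 (Beyond $3/2$).** Some instance with $k=1$ has $\mathrm{AD}_{\max}>1.5004\cdot\mathrm{OPT}_{\max}$.

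Appendix C contains the proofs.

## 8 Minimization by a coin game

Three items already show the effect. Take a coin $B(1,1/2)$, a sure item of value $1$, and a lottery of mean $1/2$. A feasible set contains the coin and at least one other item. As $H\to\infty$, both minimal sets cost $1$. A policy probes the coin, then takes the sure item after heads and the lottery after tails. It pays $3/4$.

**Lemma 8.1 (From policies to coins).** On every instance, $\mathrm{AD}_{\min}\ge(1-\gamma_k)\,\mathrm{OPT}_{\min}$.

**Lemma 8.2 (From coins to policies).** Suppose a coin strategy has $\mathbb E[(g-N)_+]=v$. For every $H\ge k$ there is an instance with $\mathrm{OPT}_{\min}\ge k(1-1/H)$ and $\mathrm{AD}_{\min}\le k-v$. If the strategy flips a fixed list of coins, the family can be taken to be a covering knapsack.

**Lemma 8.3 (Value of the game).** We have $\gamma_1=1/4$, and $\gamma_k\le\kappa_k$ for all $k$. As $k\to\infty$,
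$$\gamma_k\ge\frac1{\sqrt{2\pi k}}-O\Big(\frac{\sqrt{\log k}}k\Big).$$
Fixed lists of coins achieve the value $1/4$ and this lower bound.

Appendix D proves these lemmas and Theorem 4.5.

## 9 Instantiations

**Packing, covering and exact-sum families.** Liu [1] gives a non-adaptive PTAS for every $k$ in three settings:

- maximization under a fixed number of packing inequalities;
- minimization under a fixed number of covering inequalities;
- both problems on families with a query-weight pseudopolynomial exact-sum algorithm.

By Corollary 4.6, these schemes approximate the adaptive optimum within $1\pm O(\varepsilon)$ whenever $k\ge\varepsilon^{-2}$. The adaptive PTAS question of [1] thus reduces to $k<\varepsilon^{-2}$. The knapsack witnesses show that fixed sets do not suffice when $k=o(\varepsilon^{-2})$, even with one constraint.

**Paths in DAGs.** Given a decision tree, place a fresh copy of the probed item on an edge for each node. Let the edges of a node's children start where its edge ends, and join each leaf to a sink by an edge of value $0$. The source–sink paths are then the paths of the tree, and the policy keeps its value. Both $\Gamma_k^{\max}$ and $\Gamma_k^{\min}$ are therefore unchanged if $\mathcal F$ is restricted to paths in DAGs.

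## 10 Conclusion and Open Problems

For $\mathrm{Top}_k$, the value of adaptivity vanishes at rate $1/\sqrt k$ on every family. The leading constant is $1/\sqrt\pi$ for maximization and $1/\sqrt{2\pi}$ for minimization. Three questions remain.

- What is $\Gamma_1^{\max}$? It lies strictly between $3/2$ and $e/(e-1)$.
- Are coins of vanishing bias optimal in the coin game for every $k$? If so, $\gamma_k$ is the value of a stopping problem for a Poisson process.
- What are the gaps for weighted sums of order statistics, as in position auctions?

## A Proofs for Section 5

**Proof of Lemma 5.1.** Let $p_i$ be the success probabilities, and let $N^{-i}$ omit the $i$th summand. Then
$$g\ge\mathbb E[N\mathbf 1_{N\le k}]=\sum_ip_i\Pr[N^{-i}<k]\ge\mu\Pr[N<k]. \tag{3}$$
Also $k-g\le k\Pr[N<k]$. Hence $g/\mu\ge1-g/k$, which rearranges to $\mu/g\le1+\mu/k$.

Let $g^-$ and $\mu^-$ refer to $N^{-i}$, and put $s=\Pr[N^{-i}<k]$. Then $g/\mu=(g^-+p_is)/(\mu^-+p_i)$. Its derivative in $p_i$ has the sign of $s\mu^--g^-$, which is nonpositive by (3) applied to $N^{-i}$. This proves part 1.

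For part 2, note that $\mu-g=\mathbb E(N-k)_+$ and $k-g=\mathbb E(k-N)_+$. Therefore
$$4(\mu-g)(k-g)=(\mathbb E|N-k|)^2-(\mathbb E[N-k])^2\le\mathrm{Var}(N)\le\mu.\qquad\square$$

**Proof of Lemma 5.2.** When the lottery fires, it replaces the $k$th largest value, which lies in $[0,c]$. This happens with probability $m/H$ and gains between $H-c$ and $H$. $\square$

## B Proofs for Section 6

**Proof of Lemma 6.1.** Consider a probe of item $i$ made after the truncation has halted, and condition on the history. Let $S$ be the set probed so far. Its $k$th largest observed value exceeds $1$. So the probe raises $\mathrm{Top}_k$ by at most $\mathbb E(X_i-1)_+$ in expectation.

Let $Y$ be the $k$th largest value in a replay of $S$. Then $\mathbb EY\le f(S)/k\le1$. By Jensen's inequality,
$$f(S\cup\{i\})-f(S)=\mathbb E(X_i-Y)_+\ge\mathbb E(X_i-1)_+.$$
Thus no such probe increases $\mathrm{Top}_k-f$ in expectation. $\square$

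**Proof of Lemma 6.2.** Let $Z_r$ be the number of tails before the $r$th head of a fair coin, with $Z_0=0$. It is a sum of $r$ independent copies of $Z_1$, and $\mathbb EZ_1=1$. For integers $a,b\ge0$ define
$$V(a,b)=\mathbb E\big(k-b-Z_{(k-a)_+}\big)_+.$$
We use three properties.

- **Domination.** By Jensen's inequality, $V(a,b)\ge(\min(k,a)-b)_+\ge\min(k,a)-\min(k,b)$.
- **Single steps.** $V(a+1,b)+V(a,b+1)\le2V(a,b)$. For $a<k$ this is an equality, by conditioning on the first toss.
- **Double steps.** $V(a+1,b+1)\le V(a,b)$. For $a<k$ this is Jensen's inequality, replacing one copy of $Z_1$ by its mean.

For $a\ge k$, the last two properties hold because $V(a,b)=(k-b)_+$.

Reveal each replay value together with the real one. Let $a$ and $b$ count the real and replayed values above $u$. Given the past, a probe increments $a$ and $b$ independently with a common probability $p$. The two single steps each have probability $p(1-p)$, so $V(a,b)$ is a supermartingale. It follows that
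$$\mathbb E[\min(k,N_u(Q))-g_u(Q)]\le V(0,0)=\mathbb E(k-Z_k)_+.$$

To evaluate this, let $w_j=\Pr[Z_k=j]=\binom{k+j-1}j2^{-k-j}$. Then $2(j+1)w_{j+1}=(k+j)w_j$, so $(k-j)w_j=2(j+1)w_{j+1}-2jw_j$. Summing over $j<k$ gives
$$\mathbb E(k-Z_k)_+=2kw_k=kc_k.\qquad\square \tag{4}$$

**Proof of Lemma 6.3.** Omit $S$ from the notation. If $\mu_1=0$, the integral vanishes. Otherwise Lemma 5.1(1) gives $\mu_u-g_u\le(\mu_1/g_1-1)g_u$ for $u\ge1$.

Since $g_u$ is nonincreasing in $u$, (1) gives $\int_1^\infty g_u\,du\le k-g_1$. By both parts of Lemma 5.1,
$$\int_1^\infty(\mu_u-g_u)\,du\le\frac{(\mu_1-g_1)(k-g_1)}{g_1}\le\frac{\mu_1}{4g_1}\le\frac14\Big(1+\frac{\mu_1}k\Big).\qquad\square$$

**Proof of Proposition 6.4.** Each lottery weighs at least $n+1$, so at most one fits. A feasible set containing $L_j$ has at most $j$ coins, so its value is at most $k$ by Lemma 5.2. A set of coins alone also has value at most $k$.

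Consider the policy that probes coins until it has seen $k$ ones or has used all $n$ coins. If it has probed $\tau$ coins, it then probes $L_\tau$. This is feasible. Let $H\to\infty$ and then $n\to\infty$. By Lemma 5.2, its value tends to
$$k+\mathbb E(k-N')_+,$$
where $N'$ counts the replayed ones up to the time of the $k$th real one.

Call a coin *active* if its real or replayed value is $1$. An active coin has both values equal to $1$ with probability $p/(2-p)$. Otherwise its single one is equally likely to be real or replayed. The quantity $(k-N')_+$ is determined by the first $2k-1$ active coins. As $p\to0$, its expectation therefore tends to $\mathbb E(k-Z_k)_+$, which is $kc_k$ by (4). $\square$

**Proof of Theorem 4.3.** Proposition 6.4 gives the lower bound. For the upper bound, take an optimal policy and its truncation $Q$. Since $f(P)\le k$, Lemma 6.1 and (1) give
$$\mathrm{AD}_{\max}\le k+\int_0^\infty\mathbb E[\min(k,N_u(Q))-g_u(Q)]\,du.$$
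By Lemma 6.2, the levels $u<1$ contribute at most $kc_k$.

For $u\ge1$ we have $N_u(Q)\le k$, so (2) gives $\mathbb E[\min(k,N_u(Q))]=\mathbb E[\mu_u(Q)]\le k$. By Lemma 6.3, these levels contribute at most $\frac14(1+\mathbb E[\mu_1(Q)]/k)\le\frac12$. Hence $\mathrm{AD}_{\max}\le k+kc_k+\frac12$. $\square$

## C Proofs for Section 7

**Proof of Lemma 7.2.**

*Reduction to a derivative.* For $0\le s\le\lambda:=-\ln(1-p)$, let $G_s$ equal $e^{-s}G$ on $[0,t)$ and $G$ elsewhere. The budget $R$ decreases with $s$ and stays bounded away from $0$. Hence $b(u)$ is Lipschitz in $s$, uniformly in $u$.

For each $s$, let $u^*$ be the unique solution of $D(u^*)=R$. Then $b(u)$ is differentiable at $s$ for all $u\ne u^*$, so we may differentiate $U$ under the integral. A dot denotes $d/ds$. Define
$$L(y)=U(G_s,\max(y,t))-U(G_s,y)+\dot U(G_s,y).$$
The function
$$\phi(s)=e^{-s}U(G_s,x)+(1-e^{-s})U(G_s,\max(x,t))$$
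has derivative $e^{-s}L(x)+(1-e^{-s})L(\max(x,t))$. The lemma asserts $\phi(\lambda)\le\phi(0)$. It therefore suffices to prove $L(x)\le0$ at every state. From now on write $G$ for $G_s$.

*The contribution of one level.* We have
$$\dot G=-G\,\mathbf 1_{[0,t)},\qquad \dot R=-D(t),\qquad \dot D(u)=-D(\min(u,t)).$$
For $u<u^*$ we have $\rho=1$ and $\dot\rho=0$. For $u>u^*$,
$$\dot\rho(u)=\begin{cases}-(1-\rho)\,D(t)/D(u),&u>t,\\[2pt] -(1-\rho)-\dfrac{D(t)-D(u)}{D(u)},&u<t.\end{cases}$$
Also $\dot b=(1-G+G\rho)\dot\rho-(\rho-\rho^2/2)\dot G$. Thus $\dot b(u)\le0$ for $u>t$.

For $u<t$, use the identity
$$(1-G)-b+G(\rho-\rho^2/2)=(1-\rho)(1-G+G\rho).$$
It gives
$$(1-G)-b+\dot b=-\ell(u),\qquad \ell(u):=\mathbf 1_{u>u^*}\,(1-G+G\rho)\,\frac{D(t)-D(u)}{D(u)}\ge0. \tag{5}$$

*Three easy cases.* If $t\le x$, then $L(x)\le-D(t)\le0$. If $t>x$, the term $x+R$ of the potential contributes
$$t-x-D(t)=\int_x^t(1-G)-D(x).$$
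For $\theta\le x<t$ this is all of $L(x)$, and it equals $\int_0^t(1-G)-x\le1-x<0$. For $x<t\le\theta$, (5) gives $L(x)\le-D(x)-\int_x^t\ell\le0$.

*The case $x<\theta<t$.* Put $z=\int_\theta^t(1-G)$. By (5), $L(x)=z-D(x)-\int_x^\theta\ell$. We must show
$$D(x)+\int_x^\theta\ell\ \ge\ z. \tag{6}$$
Assume $z>0$, since otherwise (6) is clear. Set
$$h=G(\theta)\in(0,1),\qquad r=\frac{1-h}h,\qquad \Delta=D(\theta),\qquad m=\Delta-R,\qquad a=\theta-1=\tfrac1{10}.$$
The definition of $R$ and the monotonicity of $G$ give
$$m=a+\int_\theta^\infty(1-G)\ge a+z,\qquad \Delta\le\theta h,\qquad D(t)-\Delta\ge h(t-\theta)\ge\frac zr. \tag{7}$$
In particular $u^*<\theta$ and $\Delta\ge z$.

Substitute $y=D(u)$, so that $du=dy/G(u)$. For $u^*<u\le\theta$ we have $(1-G+G\rho)/G\ge r+R/y$. With $A=\max(D(x),R)$, this yields
$$\int_x^\theta\ell\ \ge\ \int_A^\Delta\frac{r+R/y}{y}\Big(\Delta-y+\frac zr\Big)\,dy. \tag{8}$$

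Suppose first that $A=D(x)$. The integrand in (8) is at least $z/y$. The integral is therefore at least
$$z\ln(\Delta/A)\ge z(1-A/\Delta)\ge z-A,$$
which proves (6).

Suppose now that $A=R$. Both factors of the integrand in (8) decrease in $y$. The first has integral
$$r\ln(\Delta/R)+\frac m\Delta\ \ge\ \frac{(r+1)m}\Delta=\frac m{h\Delta}.$$
The second has average $m/2+z/r$. Chebyshev's integral inequality and (7) give
$$\theta\int_x^\theta\ell\ \ge\ \frac{\theta m}{h\Delta}\Big(\frac m2+\frac zr\Big)\ \ge\ \beta(a+z)^2+\alpha z(a+z),$$
where $\alpha=1/(h(1-h))$ and $\beta=1/(2h^2)$. By the AM–GM inequality, the right side is at least
$$az\Big(\alpha+2\beta+2\sqrt{\beta(\alpha+\beta)}\Big).$$
Finally,
$$\alpha+2\beta=\frac1{h^2(1-h)}\ge\frac{27}4,\qquad 4\beta(\alpha+\beta)=\frac{1+h}{h^4(1-h)}\ge\frac2{h^3(1-h)}\ge\frac{512}{27}>\Big(\frac{17}4\Big)^2.$$
Hence $\theta\int_x^\theta\ell\ge11az=\theta z$, and (6) follows. $\square$

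**Proof of Proposition 7.3.** Fix a small $\eta>0$. A *run* with value $v$ and floor $a\in(0,1)$ probes fresh copies of $B(v,\eta)$. It stops when one is nonzero (a success), or when the number $j$ of probes satisfies $(1-\eta)^j\le a$.

Call the final $(1-\eta)^j$ the *factor* of the run. It is the probability that a replay of the run is all zero, and it is at least $(1-\eta)a$. As $\eta\to0$, the factor converges in law to $\max(V,a)$ with $V$ uniform on $[0,1]$. Success corresponds to $V>a$.

Let $\delta=1/249$, $t=1+\delta$ and $q=4/125$, so that $tq=8\delta$. Consider this decision tree.

1. Make a run with value $t$ and floor $q$, with factor $V_1$. On success, probe a lottery of mean $1-t(1-V_1)$ and halt. This mean is positive for small $\eta$.
2. Otherwise make a run with value $7t/8$ and floor $\eta$, with factor $V_2$. On failure, halt.
3. Otherwise make a run with value $t$ and floor $1/(1+7V_2)$, with factor $V_3$, and halt.

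Let $\mathcal F$ consist of the root–leaf paths of this finite tree. A path that ends in step 1 has $f\le1$ by Lemma 5.2. Any other path, taking $V_3=1$ if it ends in step 2, has
$$f=t-V_1V_3\Big(\frac{7t}8V_2+\frac t8\Big)=t-\frac{V_1}q\,\delta\,V_3(1+7V_2)\le t-(1-\eta)^2\delta.$$
Thus $\mathrm{OPT}_{\max}\le1+O(\eta)$.

Now let $H\to\infty$ and $\eta\to0$. Step 2 fails with vanishing probability. Apart from the lottery, the policy obtains $t$ unless steps 1 and 3 both fail, in which case it obtains $7t/8$. That event has limiting probability
$$q\int_0^1\frac{dv}{1+7v}=\frac{q\ln8}7.$$
The value of the policy therefore tends to
$$t-\frac{\delta\ln8}7+\int_q^1(tv-\delta)\,dv=\frac32+\delta\Big(\frac12-\frac{\ln8}7-3q\Big)>1.50042.\qquad\square$$

**Proof of Theorem 4.4.** Proposition 7.3 gives the lower bound. For the upper bound, scale so that $\mathrm{OPT}_{\max}$ is any number below $1$.

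A finitely supported variable $X$ has the law of the maximum of independent variables
$$B\big(v,\ \Pr[X=v]/\Pr[X\le v]\big),$$
one for each positive atom $v$. Replace each probe of an optimal policy by consecutive probes of these pieces, and halt on branches of probability zero. The value is unchanged, and every probed set still has $f<1$.

Now multiply all success probabilities in the resulting finite tree by a number slightly below $1$. This does not increase $f$ on any path, and it changes the value by an arbitrarily small amount. We may therefore assume that every piece has success probability below $1$.

At each node, the distribution function $G$ of the replayed maximum and the observed maximum $x$ form a state, with $R=1-f$. By Lemma 7.2, $U$ is a supermartingale. Also $U\ge x$. At the root, $G\equiv1$, $R=1$ and $x=0$. Hence
$$\mathrm{AD}_{\max}\le1+\frac12\int_0^\theta\min(1,u^{-2})\,du=\frac32+\frac12\Big(1-\frac{10}{11}\Big)=\frac{17}{11}.$$
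Letting $\mathrm{OPT}_{\max}$ tend to $1$ completes the proof. $\square$

## D Proofs for Section 8

**Proof of Lemma 8.1.** We may assume $\mathrm{OPT}_{\min}>0$ and scale it to $k$. Let $Q$ be the truncation of an optimal policy, and put $\Phi(Q)=\sum_{i\in Q}\mathbb E(X_i-1)_+$. We claim that on every outcome
$$k\le\int_0^1\Big(\min(k,N_u(Q))+\big(g_u(Q)-N_u(Q)\big)_+\Big)\,du+\Phi(Q). \tag{9}$$
Since $g_u\le k$, the integrand equals $\max\{\min(k,N_u(Q)),\,g_u(Q)\}$.

If $N_1(Q)=k$, the integrand is $k$ throughout, and (9) holds. Otherwise $Q=P\in\mathcal F$. Using $g_u\le\mu_u$ for $u\ge1$, we get
$$k\le f(Q)\le\int_0^1g_u(Q)\,du+\Phi(Q),$$
and (9) holds again.

Since $N_1(Q)\le k$, formula (1) gives
$$\mathrm{Top}_k(Q)=\int_0^1\min(k,N_u(Q))\,du+\sum_{i\in Q}(X_i-1)_+.$$
Take expectations in (9), apply (2), and use $Q\subseteq P$:
$$k\le\mathrm{AD}_{\min}+\int_0^1\mathbb E\big(g_u(Q)-N_u(Q)\big)_+\,du.$$

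Fix $u$. Generate each $X_i$ from the coin $\mathbf 1_{X_i>u}$ and an independent random seed, and condition on all the seeds. The truncation is then a coin strategy, with $N=N_u(Q)$ and $g=g_u(Q)$. So the last integrand is at most $k\gamma_k$. $\square$

**Proof of Lemma 8.2.** Give each internal node of bias $p$ its own item $B(1,p)$. At a leaf with $g>N$, append a lottery of mean $k-g$. At every other leaf, append $k$ sure items of value $1$. Let $\mathcal F$ consist of the resulting paths. By Lemma 5.2, each has $f\ge k(1-1/H)$.

The policy that follows the tree pays at most $N+k-g$ in expectation at a leaf of the first kind. It pays $k$ at a leaf of the second kind. Its value is therefore at most $k-\mathbb E(g-N)_+=k-v$.

If the strategy flips a fixed list of $n$ coins, then $g$ is the same at all leaves. Use these $n$ coins, one lottery of mean $k-g$, and $k$ sure items. Give each coin weight $2k+1$, the lottery weight $k$, and each sure item weight $1$. Set the demand to $n(2k+1)+k$. The minimal feasible sets are all the coins with the lottery, and all the coins with all the sure items. The same two estimates apply. $\square$

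**Proof of Lemma 8.3.** Let $k=1$. Only the all-tails leaf can have a positive payoff. If that leaf has probability $q$, then $g=1-q$ there, and the expected payoff is $q(1-q)\le1/4$. One fair coin attains $1/4$.

For the upper bound at general $k$, let $N$ be the number of heads so far and $\mu$ the sum of the biases used so far. Define
$$\Psi(N,\mu)=\mathbb E\big(k-N-\mathrm{Poi}((k-\mu)_+)\big)_+,$$
where the expectation is over the Poisson variable only. By Jensen's inequality, $\Psi(N,\mu)\ge(\min(k,\mu)-N)_+$. This is at least $(g-N)_+$ at a leaf.

Consider a flip of bias $p$, and put $p'=\min(p,(k-\mu)_+)$. The flip lowers the Poisson mean by $p'$. Every convex nonincreasing function $h$ on the nonnegative integers satisfies
$$\mathbb E\,h(B(1,p))\le\mathbb E\,h(B(1,p'))\le\mathbb E\,h(\mathrm{Poi}(p')).$$
The second inequality holds because $h(j)\ge h(0)+j(h(1)-h(0))$. Hence $\Psi$ is a supermartingale. For every positive integer $s$, telescoping gives $\mathbb E(s-\mathrm{Poi}(s))_+=s\kappa_s$. Therefore $k\gamma_k\le\Psi(0,0)=k\kappa_k$.

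For the lower bound, let $k$ be large, and put $m=\lceil2\sqrt{k\ln k}\rceil$ and $s=k-m$. Flip $n$ coins of bias $s/n$ and let $n\to\infty$. With $Z\sim\mathrm{Poi}(s)$, the replay value $g$ tends to $s-\mathbb E(Z-k)_+$. The limiting payoff is therefore at least
$$s\kappa_s-\mathbb E(Z-k)_+.$$
Stirling's formula gives $s\kappa_s=\sqrt{k/(2\pi)}-O(\sqrt{\log k})$. For $\lambda=m/(2k)\le1$, the inequality $e^\lambda\le1+\lambda+\lambda^2$ gives
$$\mathbb E(Z-k)_+\le\lambda^{-1}\mathbb E\,e^{\lambda(Z-k)}\le\lambda^{-1}e^{-m\lambda+k\lambda^2}=\lambda^{-1}e^{-m^2/(4k)}\le\frac2m.$$
Dividing the payoff by $k$ proves the claim. $\square$

**Proof of Theorem 4.5.** Lemma 8.3 gives $\gamma_k\le\kappa_k<1$. Lemma 8.1 gives $\Gamma_k^{\min}\le1/(1-\gamma_k)$. Lemma 8.2, with $H\to\infty$ and $v\to k\gamma_k$, gives the reverse inequality.

The value $4/3$ and the asymptotic formula follow from Lemma 8.3. Their lower bounds use fixed lists of coins, so by Lemma 8.2 they hold on covering knapsacks. $\square$

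**Proof of Corollary 4.6.** For $k\ge\varepsilon^{-2}$ and $\varepsilon<1/2$,
$$c_k+\frac1{2k}\le\frac\varepsilon{\sqrt\pi}+\frac\varepsilon4<\varepsilon,\qquad \frac1{1-\kappa_k}\le\frac1{1-\varepsilon/\sqrt{2\pi}}\le1+\varepsilon.$$
Apply Theorems 4.3 and 4.5. $\square$
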